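\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}[theorem]{Algorithm}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\hPi}{\widehat{\Pi}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tOm}{\widetilde{\Omega}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
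\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\dist}{dist}

\title{On the Universality of Differentially Private Subspace Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Private analysis of $d$-dimensional data needs $\mathrm{poly}(d)$ points in the worst case, but far fewer on some inputs. Tsfadia (NeurIPS 2024) asked how to measure the easiness of an input for private subspace estimation, and gave worst-case bounds for inputs with a large singular-value gap.

We answer this question for every input, up to a polynomial. The measure is not a function of the singular values. It is the smallest $m$ such that a good solution lies within distance $\sqrt{m/d}$ of the span of $m$ random data points.

Our lower bound applies to every distribution, and to every private rotation-equivariant algorithm that uses $m$ points and has bounded output. Apart from isotropic noise, the output must be within $O(\sqrt{m/d})$ of the span of $O(m)$ \emph{fresh} points. Our upper bound is an efficient private algorithm that uses $\tO(m^{3/2})$ points and finds a subspace of dimension $\tO(m)$ that approximately contains each such vector. Hence a single subspace, computed without knowing the task, competes with all private algorithms that know the distribution up to rotation. This covers subspace estimation, averaging, clustering and norm-bounded learning. We also prove that the exponent $3/2$ cannot be improved.
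\end{abstract}

\section{Introduction}

Under differential privacy (DP) \cite{DMNS06}, even a rough estimate of the mean or of the top singular vector of points in $\R^d$ requires about $\sqrt d$ of them \cite{BUV14,DTTZ14}. This is a worst-case statement, and some inputs are much cheaper. Which inputs are cheap has so far been described through their spectrum. The following example shows that the spectrum cannot give the whole answer.

\paragraph{Example: one spectrum, two costs.}
Let $\mu$ be an unknown unit vector, and let $\xi$ be a uniformly random unit vector orthogonal to it. A point from $P_1$ equals $\mu$ or $\xi$, with probability $1/2$ each. A point from $P_2$ equals $(\mu+\xi)/\sqrt2$. The two distributions have the same second-moment matrix, with top eigenvector $\mu$. Under $P_1$, a private histogram finds $\mu$ from $O(\log(1/\delta)/\eps)$ points. Under $P_2$, about $\sqrt d$ points are needed.

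\paragraph{Every input separately.}
Tsfadia \cite{Tsf24} posed the problem of quantifying easiness for DP subspace estimation, with the aim of deciding when a polynomial dependence on $d$ can be avoided. We study a strong form of this problem, in which both the upper and the lower bound must hold input by input.

\begin{question}\label{q:main}
Is there an explicit quantity that determines, for every input, the number of points needed for DP subspace estimation? Can a single algorithm exploit it?
\end{question}

\subsection{Motivation: Project, Then Learn}

A common plan for high-dimensional private learning is to find a low-dimensional subspace privately and then work inside it \cite{SS21,Tsf24}. When the first step is too expensive, one may hope that some other method succeeds on the same data; \cite{Tsf24} raises this possibility for private gradient descent. We show that for rotation-invariant tasks with norm-bounded solutions, such as averaging clipped gradients, the plan is universal. If any private method succeeds with $m$ points, then a subspace that contains a nearly as good solution can be found privately with $\tO(m^{3/2})$ points.

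\subsection{Subspace Estimation}

An input is an arbitrary distribution $P$ on the unit ball $\Ball_d\subset\R^d$, and algorithms receive independent samples from it. A fixed dataset is the case where $P$ is uniform on its rows. All our algorithms apply, with the same privacy and accuracy, to any dataset whose size is at least nine times their sample size (Fact~\ref{fact:dp}).

For $k\le d$ and a $d\times d$ matrix $L$, put $\err_P(L)=\E_{x\sim P}\norm{x-Lx}^2$, and let $\opt_k(P)$ be its minimum over projections of rank at most $k$. We use the accuracy notion of \cite{DTTZ14,Tsf24}, extended to matrices that need not be projections.

\begin{definition}[$\alpha$-useful]
A matrix $L$ of rank at most $k$ is \emph{$\alpha$-useful} for $P$ if $\err_P(L)\le\opt_k(P)+\alpha$.
\end{definition}

Throughout, $d\ge3$, $\alpha,\eps\in(0,1]$ and $\delta\in(0,1/3]$. The notations $\tO$ and $\tOm$ hide factors polylogarithmic in $d$, $m$, $1/\alpha$ and $1/\delta$.

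\subsection{Prior Works}

For constant $\alpha$ and $\eps$, the worst-case cost is $\widetilde\Theta(k\sqrt d)$ \cite{DTTZ14}. Points that lie exactly in a low-dimensional subspace can be handled at a cost independent of $d$ \cite{SS21,AL22,KMMST25,MY26}, and \cite{SS21} extend this to Gaussians with a very large eigenvalue gap.

The closest work is \cite{Tsf24}. It considers $n$-point datasets with $\sigma_k^2\ge0.01n/k$ and $\sum_{i>k}\sigma_i^2\le\gamma^2\sigma_k^2$, and proves that $\tO(k+\gamma k^2\sqrt d)$ points suffice and that $\tOm(\gamma\sqrt{kd})$ are necessary. It has similar results for the gap $\sigma_{k+1}/\sigma_k$. Its lower bounds, like those of \cite{DTTZ14,PTU24}, come from specially built hard inputs. They do not say whether a given input is hard.

\subsection{Defining the Complexity of an Instance}

An algorithm that knows $P$ needs no data, so something must be hidden from it. We hide only the orientation of $P$, which measures based on distances or singular values ignore anyway. A \emph{rotation} is any orthogonal matrix $U$, and $UP$ is the law of $Ux$ for $x\sim P$.

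\begin{definition}[Instance complexity]\label{def:nstar}
$n^*_{k,\alpha}(P)$ is the smallest $m$ for which some $(1,\frac1{100m})$-DP algorithm has the following property. For every rotation $U$, given $m$ samples from $UP$, it outputs an $\alpha$-useful projection for $UP$ with probability at least $0.9$.
\end{definition}

The algorithm may be designed for $P$ and may run for any amount of time. It must be private on all datasets.

We also consider general algorithms $\M$ that output a matrix $W$ with $d$ columns and $\norm W_F\le1$. The rows may be a mean, cluster centers or model weights, and the input points may carry labels. We call $\M$ \emph{equivariant} if $\M(US)$ has the law of $\M(S)U^T$ for every dataset $S$ and rotation $U$. Any algorithm that performs well on all rotations of $P$ can be made equivariant at no cost (Section~\ref{sec:rot}).

\subsection{Quantifying Easiness -- Our Approach}

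We write $\Pi_Z$ for the projection onto the span of the points in $Z$.

\begin{definition}[Spanned]
A matrix $W$ with $d$ columns and $\norm W_F\le1$ is \emph{$(m,\gamma)$-spanned} by $P$ if
$\Pr_{Z\sim P^m}[\,\norm{W(I-\Pi_Z)}_F\le\gamma\,]\ge1/2$.
\end{definition}

\begin{definition}[Span number]\label{def:rho}
$\rho_{k,\alpha}(P)$ is the smallest $m\ge k$ for which some $\alpha$-useful matrix $L$ with $\norm L\le1$ satisfies
\[
\Pr_{Z\sim P^m}\Big[\,\E_{x\sim P}\,\dist\big(Lx,\Span(Z)\big)^2\le \frac md\,\Big]\ge\frac12 .
\]
Equivalently, $A^{1/2}L^T$ is $(m,\sqrt{m/d})$-spanned, where $A=\E_{x\sim P}[xx^T]$.
\end{definition}

The definition does not mention privacy. Its condition is monotone in $m$, and it always holds at $m=d$. In the example, a few points from $P_1$ span $\mu$ exactly, so $\rho=O(1)$. The span of $m$ points from $P_2$ misses $\mu$ by about $1/\sqrt m$, which equals $\sqrt{m/d}$ at $m\approx\sqrt d$.

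\subsubsection{Our Upper Bounds}

Our main algorithm recovers whatever is spanned by the data, with no assumption on $P$.

\begin{theorem}[Private approximate span]\label{thm:span}
For all integers $m\ge1$ and $q\ge40m\ln d+8\ln(1/\delta)$, there is a polynomial-time $(\eps,\delta)$-DP algorithm that takes
\[
n=O\Big(\frac{m\sqrt{q\ln(1/\delta)}\,\ln d}{\eps}\Big)
\]
points and outputs a projection $\hPi$ of rank at most $q$. If the points are sampled from $P$, then every $W$ that is $(m,\gamma)$-spanned by $P$ satisfies
$\E\norm{W(I-\hPi)}_F^2\le(22\gamma^2d+7)/q$.
\end{theorem}

\begin{theorem}[Subspace estimation]\label{thm:ub}
For every $m\ge k$ there is a polynomial-time $(\eps,\delta)$-DP algorithm that takes $\tO(m^{3/2}/(\alpha^2\eps))$ samples and, for every $P$ with $\rho_{k,\alpha}(P)\le m$, outputs a $2\alpha$-useful projection with probability at least $0.9$.
\end{theorem}

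There is no need to know $\rho_{k,\alpha}(P)$. One simply uses the largest $m$ that the available data allows.

\subsubsection{Our Lower Bounds}

The output of an equivariant algorithm on $S$ splits as $W=W\Pi_S+W(I-\Pi_S)$. Given $S$, the second term is isotropic noise in $\Span(S)^\perp$. We show that privacy forces the first term to be close to the span of points that the algorithm has never seen.

\begin{theorem}[Private outputs are spanned]\label{thm:struct}
Let $\M$ be an equivariant $(1,\delta)$-DP algorithm on $m$ records, let $P$ be any distribution, and let $N\ge6m$. Draw $S\sim P^m$ and $W\sim\M(S)$, and independently $Z\sim P^N$. With probability at least $1-2m\delta-4e^{-N/13}$,
\[
\norm{W\Pi_S(I-\Pi_Z)}_F^2\le\frac{48N}d .
\]
\end{theorem}

\begin{theorem}[Lower bound for every instance]\label{thm:lb}
There is an absolute constant $C$ such that every $P$ satisfies
$\rho_{k,2\alpha}(P)\le C\big(n^*_{k,\alpha}(P)+k/\alpha^2\big)$.
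\end{theorem}

\subsubsection{Implications}

Theorems~\ref{thm:ub} and~\ref{thm:lb} answer Question~\ref{q:main} up to a polynomial. For constant $\alpha$ and $\eps$, one efficient algorithm is $4\alpha$-useful on every $P$ once it has $\tO((n^*_{k,\alpha}(P)+k)^{3/2})$ points. The theorems also decide when a polynomial dependence on $d$ is avoidable. For fixed $k$ and any sequence of inputs $P_d$ on $\Ball_d$,
\[
n^*_{k,\alpha}(P_d)=d^{o(1)}\ \text{ for all }\alpha>0
\quad\Longleftrightarrow\quad
\rho_{k,\alpha}(P_d)=d^{o(1)}\ \text{ for all }\alpha>0,
\]
and the same holds with $\mathrm{polylog}(d)$ in place of $d^{o(1)}$.

Theorems~\ref{thm:span} and~\ref{thm:struct} do not refer to any task. Together they give our main result.

\begin{theorem}[Universal subspace]\label{thm:univ}
For every $m$ there is a polynomial-time $(\eps,\delta)$-DP algorithm that takes $\tO(m^{3/2}/(\alpha\eps))$ unlabeled samples from $P$ and outputs a projection $\hPi$ of rank $\tO(m/\alpha^2)$ with the following guarantee. For every $P$ and every equivariant $(1,\frac{\alpha^2}{50m})$-DP algorithm $\M$, if $S\sim P^m$ and $W\sim\M(S)$ are drawn independently of $\hPi$, then $\E\norm{W\Pi_S(I-\hPi)}_F^2\le\alpha^2/2$ and
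\begin{equation}\label{eq:univ}
\E\norm{Wx-W\hPi x}^2\le\alpha^2\qquad\text{for every }x\in\Ball_d .
\end{equation}
\end{theorem}

To apply it, consider a loss $\ell(W;x,y)\in[0,1]$ on $h\times d$ matrices with $\norm W_F\le1$. Call it \emph{geometric} if it is $1$-Lipschitz in $W$ and, for all rotations $U$ and projections $\Pi$,
\[
\ell(WU^T;Ux,y)=\ell(W;x,y),\qquad \ell(W\Pi;x,y)\le\ell(W;x,y)+\norm{Wx-W\Pi x}.
\]
Any function of $(Wx,y)$ with values in $[0,1]$ that is $1$-Lipschitz in $Wx$ is geometric, whether or not it is convex. After rescaling, so are the averaging loss and the $h$-means loss.

\begin{corollary}[Private learning]\label{cor:learn}
For every geometric loss and every $m$, there is an $(\eps,\delta)$-DP algorithm that takes $\tO((m^{3/2}+hm)/(\alpha^4\eps))$ samples and satisfies the following. If some $(1,\frac{\alpha^2}{50m})$-DP algorithm with $m$ samples has expected loss at most $b$ on every rotation of $P$, then ours has expected loss at most $b+3\alpha$ on $P$.
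\end{corollary}

Finally, the exponent $3/2$ is optimal, both for subspace estimation and for the universal subspace.

\begin{theorem}[Optimality of the exponent]\label{thm:opt}
For every large enough $K$ and $d=K^2$, there is $m=\tO(K)$ such that the following holds for every $(1,1/d)$-DP algorithm that takes $n$ samples.
\begin{enumerate}
\item If, for $k=K$, it outputs a $\frac12$-useful projection with probability at least $0.9$ on every $P$ with $n^*_{k,0.01}(P)\le m$, then $n=\tOm(m^{3/2})$.
\item If it outputs a projection of rank at most $d/1000$ that has guarantee \eqref{eq:univ} of Theorem~\ref{thm:univ} with $\alpha=0.1$, then $n=\tOm(m^{3/2})$. This holds even if the guarantee is required only for algorithms $\M$ that output a single vector.
\end{enumerate}
\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|}
\hline
 & Algorithm designed for $P$ & One algorithm for all $P$\\ \hline
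Upper Bound & $\tO(\rho^{3/2})$ for every $P$ & $\tO(\rho^{3/2})$ for every $P$\\ \hline
Lower Bound & $\Omega(\rho)-O(k)$ for every $P$ & $\tOm(\rho^{3/2})$ for some $k$ and $P$\\ \hline
\end{tabular}
\caption{Number of points for subspace estimation in terms of the span number $\rho$, for constant $\alpha$ and $\eps$ (ignoring constant factors in $\alpha$).}
\end{table}

\subsection{Other Related Work}

Private PCA has been analyzed for sub-Gaussian and spiked models \cite{LKJO22,CXZ24,DS26} and for matrices of low coherence \cite{NEN26}. Gaussian means can be estimated at a cost independent of $d$ when the covariance is known \cite{DJYZZ24}. Gaucher et al.\ \cite{GLSUZ26} show that this fails when the covariance is unknown. Like us, they use the fact that directions outside the span of the sample look uniformly random. They apply it to one Gaussian prior, whereas Theorem~\ref{thm:struct} holds for all distributions.

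Instance optimality in DP is usually defined through nearby datasets or subsets of the input \cite{AD20,HLY21,DKSS23}. Our benchmark is instead modeled on \cite{VV16}, where a non-private learner competes with one that knows a discrete distribution up to relabeling. Rotation invariance has long been used for lower bounds in non-private learning \cite{WV05}.

\subsection{Limitations and Future Directions}

Theorem~\ref{thm:opt} uses either a large rank $k$ or a subspace that serves many tasks at once. For a single task with small output, such as $k=1$, we do not know whether one algorithm can match $n^*$ up to logarithmic factors. Our upper bounds also keep a polylogarithmic dependence on $d$, and we have not optimized the dependence on $\alpha$.

The errors in Theorem~\ref{thm:univ} are relative to the bound on $\norm W_F$. The theorem therefore says little about algorithms whose output is almost entirely noise, as for unconstrained generalized linear models \cite{SSTT21}. It also does not cover algorithms that rely on a known basis, for example through sparsity.

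Running times assume exact real arithmetic, spectral decompositions and Gaussian sampling. The learner in Corollary~\ref{cor:learn} is not efficient in general.

\subsection{Paper Organization}

Section~\ref{sec:tech} outlines the proofs, and Section~\ref{sec:prelim} collects standard facts. Section~\ref{sec:ub} proves Theorems~\ref{thm:span} and~\ref{thm:ub}. Section~\ref{sec:lb} proves Theorems~\ref{thm:struct}, \ref{thm:lb} and~\ref{thm:opt}. Section~\ref{sec:univ} derives Theorem~\ref{thm:univ} and Corollary~\ref{cor:learn}.

\section{Techniques}\label{sec:tech}

\subsection{Upper Bounds}

As in \cite{NRS07,SS21,Tsf24}, we split the data into blocks. The algorithms of \cite{SS21,Tsf24} need the blocks to produce nearly equal subspaces. In our setting the spans $V_1,\dots,V_t$ of the blocks may be far apart, and we want the vectors that are close to many of them.

We encode these vectors as the long directions of a covariance matrix $\Sigma$, defined by
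\begin{equation}\label{eq:fixed}
\sum_{j=1}^t\Pi_{\Sigma^{-1/2}V_j}=\lambda\log\Sigma .
\end{equation}
This is a regularized form of the extension to subspaces \cite{AMR08} of Tyler's scatter estimator \cite{Tyl87}. It has three useful properties.
\begin{itemize}
\item The trace of \eqref{eq:fixed} shows that $\Sigma$ has only $O(tm/\lambda)$ large eigenvalues.
\item If $w$ is within $\gamma$ of many $V_j$, then $\norm{\Sigma^{-1/2}w}$ is at most $O(\gamma)+e^{-\Omega(t/\lambda)}$.
\item Changing one point changes the left side of \eqref{eq:fixed} by at most $\sqrt2$ in Frobenius norm, however ill-conditioned the data is.
\end{itemize}
Equation~\eqref{eq:fixed} is the optimality condition of an objective that is strongly convex along geodesics (compare \cite{Wie12}). Strong convexity implies stability \cite{CMS11,RBS21}, so one point moves $\Sigma$ by $O(1/\lambda)$ in relative Frobenius norm. By the Gaussian sampling mechanism \cite{AKTVZ23,BHS23}, we may then publish $q\approx(\eps\lambda)^2$ samples from $\mathcal N(0,\Sigma)$. We output their span, and analyze it as a randomized range finder \cite{HMT11}. We need $q\approx m$ samples, hence about $\sqrt m$ blocks of $m$ points each.

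\subsection{Lower Bounds}

Condition on the output $W$ of a $(1,\delta)$-DP algorithm, and reveal its input $S$ one record at a time. Up to a mass of $\delta$ on average, each record has conditional density at most $e$ relative to $P$. So we can generate $S$ by rejection sampling from $O(m)$ points that are \emph{independent of $W$}. In other words, a fresh sample $Z$ contains a plausible training set for $W$. These conditional laws also appear in the analysis of max-information \cite{RRST16}, and the coupling is reminiscent of the clones of \cite{FMT21}.

It follows that $\Span(Z)$ captures at least as much of the squared norm of $W$ as $\Span(S)$ does, in distribution. On the other hand, equivariance shows that adding $O(m)$ fresh points to $S$ captures only $O(m/d)$ more. Combining the two statements, adding $S$ to $Z$ gains only $O(m/d)$. This is Theorem~\ref{thm:struct}. The proof needs no fingerprinting code, which is why it applies to every $P$.

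\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

A record is a point of $\Ball_d$, possibly with a label from a standard Borel space. Rotations and spans ignore labels. We write $\norm\cdot$ for the Euclidean and spectral norms, $\norm\cdot_F$ for the Frobenius norm, and $\Pi_V$ for the orthogonal projection onto a subspace $V$. For a projection $Q$ and vectors $x,p$, expanding the square gives
\begin{equation}\label{eq:proj}
\norm{x-Qp}^2=\norm{x-p}^2+2\ip{x,(I-Q)p}-\norm{(I-Q)p}^2\le\norm{x-p}^2+2\ip{x,(I-Q)p}.
\end{equation}

\subsection{Differential Privacy}

Two random variables are \emph{$(\eps,\delta)$-indistinguishable} if the probability of any event under either one is at most $e^\eps$ times its probability under the other, plus $\delta$. The same inequality then holds for expectations of $[0,1]$-valued functions. An algorithm is \emph{$(\eps,\delta)$-DP} if its outputs on any two datasets that differ in one record are $(\eps,\delta)$-indistinguishable. We use post-processing, basic composition and the Laplace mechanism freely \cite{DR14}, along with the following facts.

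\begin{fact}\label{fact:dp}
\leavevmode
\begin{enumerate}
\item \emph{(Gaussian mechanism \cite{DR14}.)} Two vectors at distance at most $\Delta$ become $(\eps,\delta)$-indistinguishable after adding spherical Gaussian noise of standard deviation $O(\Delta\sqrt{\ln(1/\delta)}/\eps)$.
\item \emph{(Sampling \cite{BNSV15}.)} Running an $(\eps,\delta)$-DP algorithm on $n$ records drawn with replacement from a dataset of at least $9n$ records is $(\eps,\delta)$-DP.
\item \emph{(Stable histogram \cite{BNS16}.)} There is a $(1,\delta)$-DP algorithm that takes $O(\ln(1/\delta))$ elements of an arbitrary domain and, if two thirds of them are equal, outputs their common value with probability at least $0.99$.
\item \emph{(Finite classes \cite{KLNRS11}.)} For a finite class $\mathcal H$ and a loss in $[0,1]$, the exponential mechanism with $O(\ln(2|\mathcal H|)/(\alpha^2\eps))$ samples is $(\eps,0)$-DP and has expected loss within $\alpha$ of the best in $\mathcal H$.
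\end{enumerate}
\end{fact}

The next lemma is the Gaussian sampling mechanism of \cite{AKTVZ23}. We include a proof for our parametrization.

\begin{lemma}\label{lem:gauss}
Let $\Lambda=\ln(1/\delta)$ and $q\ge8\Lambda$. If $\norm{\log(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2})}_F\le\Delta:=\eps/(4\sqrt{q\Lambda})$, then $\mathcal N(0,\Sigma)^q$ and $\mathcal N(0,\Sigma')^q$ are $(\eps,\delta)$-indistinguishable.
\end{lemma}
\begin{proof}
Let $h_i$ be the eigenvalues of the logarithm and put $a_i=e^{-h_i}-1$. Then $|a_i|\le2|h_i|$ and $h_i+a_i\le h_i^2$. Under the first distribution, the log-likelihood ratio is $T=\frac12\sum_{l\le q}\sum_i(h_i+a_ig_{il}^2)$ with independent standard Gaussians $g_{il}$. Its mean is at most $q\Delta^2/2\le\eps/32$.

For $|u|\le1/4$ we have $\ln\E e^{u(g^2-1)}\le2u^2$. Taking $\theta=\sqrt{\Lambda/(2q)}/\Delta$ gives $\ln\E e^{\theta(T-\E T)}\le2q\theta^2\Delta^2=\Lambda$. Hence $T-\E T\le2\Lambda/\theta=\eps/\sqrt2$ except with probability $\delta$, and so $\Pr[T>\eps]\le\delta$. The hypothesis is symmetric in $\Sigma$ and $\Sigma'$, which gives the other direction.
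\end{proof}

\subsection{Rotations}\label{sec:rot}

To \emph{symmetrize} an algorithm $\M$, draw a uniformly random rotation $R$ and output $\M(RS)R$. The new algorithm is equivariant and is as private as $\M$. Its performance on $P$ is the average performance of $\M$ on the rotations of $P$.

For an algorithm that outputs projections, we use $R^T\M(RS)R$ instead. The law of this output $\Pi$ is invariant under $\Pi\mapsto U\Pi U^T$ for every rotation $U$ that fixes the points of $S$.

\begin{fact}\label{fact:sphere}
Let $u$ be uniform on the unit sphere of a $D$-dimensional subspace $V$. Then $\E[uu^T]=\Pi_V/D$. If $Q$ projects onto a subspace of $V$ of dimension at most $N$, then $\E\exp(D\norm{Qu}^2/4)\le2^{N/2}$.
\end{fact}
\begin{proof}
The first claim follows by symmetry. For the second, write a standard Gaussian in $V$ as $g=\norm g\,u$. Jensen's inequality applied to $\norm g^2$ bounds the left side by $\E\exp(\norm{Qg}^2/4)\le2^{N/2}$.
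\end{proof}

\section{Upper Bounds}\label{sec:ub}

\subsection{Base Algorithm}

Given subspaces $V_1,\dots,V_t$, a number $\lambda>0$ and a matrix $\Sigma\succ0$, define
\[
G(\Sigma)=\sum_{j=1}^t\Pi_{\Sigma^{-1/2}V_j}-\lambda\log\Sigma .
\]
We call $\Sigma$ \emph{balanced} if $\norm{G(\Sigma)}_F\le1$.

\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}
\begin{algo}[$\mathsf{PrivSpan}$]\label{alg:span}
\leavevmode

\noindent Parameters: $m,q,\eps,\delta$. Set $\lambda=16\sqrt{q\ln(1/\delta)}/\eps$ and $t=\lceil8\lambda\ln d\rceil+8$.

\noindent Input: $n=tm$ points in $\R^d$.

\noindent Operation:
\begin{enumerate}
\item If $q\ge d$, output $I$ and stop.
\item Split the input into $t$ consecutive blocks of $m$ points, with spans $V_1,\dots,V_t$.
\item Compute a balanced $\Sigma$ (Lemma~\ref{lem:time}).
\item Output the projection $\hPi$ onto the span of $q$ independent samples from $\mathcal N(0,\Sigma)$.
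\end{enumerate}
\end{algo}
\end{minipage}}
\end{center}

Note that $16\le\lambda\le t\le9\lambda\ln d$. Let the columns of $O_j$ be an orthonormal basis of $V_j$. The analysis uses the potential
\[
F(\Sigma)=\sum_{j=1}^t\ln\det(O_j^T\Sigma^{-1}O_j)+\frac\lambda2\norm{\log\Sigma}_F^2,
\]
where a zero subspace contributes $0$.

\begin{lemma}\label{lem:convex}
For symmetric $H$, let $\Sigma_\tau=\Sigma^{1/2}e^{\tau H}\Sigma^{1/2}$ and $\phi(\tau)=F(\Sigma_\tau)$. Then $\phi'(0)=-\tr(HG(\Sigma))$, and
\[
\lambda\norm H_F^2\le\phi''(\tau)\le\big(t+\lambda+\lambda\norm{\log\Sigma_\tau}\big)\norm H_F^2 .
\]
\end{lemma}
\begin{proof}
The $j$-th term of the sum is $\ln\det(J_\tau^TJ_\tau)$, where $J_\tau=e^{-\tau H/2}\Sigma^{-1/2}O_j$. Let $Q_\tau$ project onto the column space of $J_\tau$. The first derivative of this term is $-\tr(Q_\tau H)$. The second is
\[
\tr(Q_\tau H^2)-\tr(Q_\tau HQ_\tau H)=\norm{(I-Q_\tau)HQ_\tau}_F^2\in[0,\norm H_F^2].
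\]

For the regularizer, note that $\Sigma_\tau$ has the same eigenvalues $b_i$ as $B_\tau=e^{\tau H/2}\Sigma e^{\tau H/2}$, whose derivative is $(HB_\tau+B_\tau H)/2$. So the first derivative of $\frac12\norm{\log\Sigma_\tau}_F^2$ is $\tr(H\log B_\tau)$. In an eigenbasis of $B_\tau$, the divided-difference formula for the derivative of $\log$ gives the second derivative
\[
\sum_{i,l}H_{il}^2\cdot\frac{b_i+b_l}2\cdot\frac{\ln b_i-\ln b_l}{b_i-b_l}=\sum_{i,l}H_{il}^2\,z_{il}\coth z_{il},\qquad z_{il}=\tfrac12\ln(b_i/b_l).
\]
Here $z\coth z$ is read as $1$ at $z=0$. The lemma follows from $1\le z\coth z\le1+|z|$ and $|z_{il}|\le\norm{\log\Sigma_\tau}$.
\end{proof}

\subsubsection{Running Time}

\begin{lemma}\label{lem:time}
A balanced $\Sigma$ exists and can be found in polynomial time.
\end{lemma}
\begin{proof}
Start at $\Sigma=I$, where $F=0$. While $\Sigma$ is not balanced, set $H=G(\Sigma)/\norm{G(\Sigma)}_F$ and move to $\Sigma_\tau$ with $\tau=1/(5n)$.

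With $r=\norm{\log\Sigma}_F$ we have $F(\Sigma)\ge\lambda r^2/2-nr$. Hence $F\ge-n^2/(2\lambda)$ everywhere, and $F(\Sigma)\le0$ implies $r\le2n/\lambda$. In that case $\norm{\log\Sigma_\tau}\le r+1$ for $\tau\in[0,1]$, so $\phi''\le t+2\lambda+2n\le5n$ on this interval. Since $\phi'(0)<-1$, each step lowers $F$ by at least $1/(10n)$. The loop therefore ends within $n^3$ steps.
\end{proof}

\subsubsection{Key Properties}

\begin{lemma}[Stability]\label{lem:stable}
If $\Sigma$ and $\Sigma'$ are balanced for two inputs that differ in one point, then $\norm{\log(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2})}_F\le4/\lambda$.
\end{lemma}
\begin{proof}
Let $G$ and $F$ refer to the first input, and $G'$ to the second. Only one block differs. Let $V$ be the span of its common points. The projections that this block contributes to $G(\Sigma')$ and to $G'(\Sigma')$ both equal $\Pi_{\Sigma'^{-1/2}V}$ plus a projection of rank at most one. Therefore $\norm{G(\Sigma')}_F\le\norm{G'(\Sigma')}_F+\sqrt2\le1+\sqrt2$.

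Apply Lemma~\ref{lem:convex} with $H=\log(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2})$, so that $\Sigma_1=\Sigma'$. By polar decomposition, $\Sigma^{1/2}e^{H/2}=\Sigma'^{1/2}R$ for some rotation $R$. Thus $\Sigma_{1+\tau}=\Sigma'^{1/2}e^{\tau RHR^T}\Sigma'^{1/2}$, and the same lemma at $\Sigma'$ gives $\phi'(1)=-\tr(RHR^TG(\Sigma'))$. We conclude that
\[
\lambda\norm H_F^2\le\phi'(1)-\phi'(0)\le(2+\sqrt2)\norm H_F .\qedhere
\]
\end{proof}

\begin{lemma}[Long directions]\label{lem:long}
Let $\Sigma$ be balanced.
\begin{enumerate}
\item At most $18m\ln d$ eigenvalues of $\Sigma$ exceed $e$.
\item If $\norm W_F\le1$ and $\norm{W(I-\Pi_{V_j})}_F\le\gamma$ for at least $t/4$ indices $j$, then $\norm{W\Sigma^{-1/2}}_F^2\le4\gamma^2+1/d$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Q_j=\Pi_{\Sigma^{-1/2}V_j}$. Since $\Sigma$ is balanced,
\begin{equation}\label{eq:sandwich}
\textstyle\sum_jQ_j-I\preceq\lambda\log\Sigma\preceq\sum_jQ_j+I .
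\end{equation}
If $r$ eigenvalues of $\Sigma$ exceed $e$, then $r(\lambda-1)\le\tr\sum_jQ_j\le tm$. This proves Item~1.

By \eqref{eq:sandwich}, $\Sigma^{-1}\preceq e^{1/\lambda}I\preceq2I$. Put $Y=W\Sigma^{-1/2}$ and $a=\norm Y_F^2$. We may assume that $a>4\gamma^2$. The rows of $W\Pi_{V_j}\Sigma^{-1/2}$ lie in $\Sigma^{-1/2}V_j$. So for each index $j$ in the hypothesis,
\[
\norm{Y(I-Q_j)}_F^2\le\norm{W(I-\Pi_{V_j})\Sigma^{-1/2}}_F^2\le2\gamma^2\le a/2 .
\]
Hence $\norm{YQ_j}_F^2\ge a/2$ for these $j$, and \eqref{eq:sandwich} gives
\[
\tr(Y\log(\Sigma)Y^T)\ge\frac{t/8-1}\lambda\,a\ge a\ln d .
\]
On the other hand, Jensen's inequality in an eigenbasis of $\Sigma$ gives
\[
\tr(Y\log(\Sigma)Y^T)\le a\ln\frac{\tr(Y\Sigma Y^T)}a=a\ln\frac{\norm W_F^2}a\le a\ln\frac1a .
\]
Therefore $a\le1/d$.
\end{proof}

\begin{lemma}[Range finding, after \cite{HMT11}]\label{lem:range}
Suppose that $\Sigma\succ0$ has $r$ eigenvalues above $e$, and that $2r+2\le q\le d$. Let $\hPi$ project onto the span of $q$ independent samples from $\mathcal N(0,\Sigma)$. Then every $W$ satisfies $\E\norm{W(I-\hPi)}_F^2\le\frac{2ed}q\norm{W\Sigma^{-1/2}}_F^2$.
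\end{lemma}
\begin{proof}
It suffices to treat one row $w$. Work in an eigenbasis of $\Sigma$, with subscript $1$ for the top $r$ coordinates and subscript $2$ for the rest. The samples are the columns of $\Sigma^{1/2}\Gamma$, where $\Gamma$ is a $d\times q$ standard Gaussian matrix. Let
\[
c=\Gamma_1^T(\Gamma_1\Gamma_1^T)^{-1}\Sigma_1^{-1/2}w_1,
\]
with $c=0$ if $r=0$. Then $\Sigma^{1/2}\Gamma c$ agrees with $w$ on the top coordinates. The inverse Wishart matrix $(\Gamma_1\Gamma_1^T)^{-1}$ has mean $I/(q-r-1)$, so $\E\norm c^2\le\frac2q\norm{\Sigma_1^{-1/2}w_1}^2$. Since $\Gamma_2$ is independent of $c$,
\[
\E\norm{w-\Sigma^{1/2}\Gamma c}^2=\norm{w_2}^2+\tr(\Sigma_2)\E\norm c^2\le e\norm{\Sigma_2^{-1/2}w_2}^2+\frac{2ed}q\norm{\Sigma_1^{-1/2}w_1}^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:span}]
We use Algorithm~\ref{alg:span}. The case $q\ge d$ is trivial, so let $q<d$. Lemma~\ref{lem:time} gives the running time. Lemmas~\ref{lem:stable} and~\ref{lem:gauss} give privacy on all inputs.

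Let $W$ be $(m,\gamma)$-spanned. The blocks are independent. By Hoeffding's inequality, the hypothesis of Lemma~\ref{lem:long}(2) fails with probability at most $e^{-t/8}\le1/d$, and in that case the squared error is at most $1$. Lemma~\ref{lem:long}(1) and $q\ge40m\ln d$ allow us to apply Lemma~\ref{lem:range}. We obtain
\[
\E\norm{W(I-\hPi)}_F^2\le\frac{2ed}q\Big(4\gamma^2+\frac1d\Big)+\frac1d\le\frac{22\gamma^2d+7}q .\qedhere
\]
\end{proof}

\subsection{Subspace Estimator}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
First run $\mathsf{PrivSpan}$ with $q=\tO(m/\alpha^2)$ large enough that $(22m+7)/q\le(\alpha/80)^2$. Let $\widehat V$ be the range of its output $\hPi$.

Let $L$ be an $\alpha$-useful matrix such that $A^{1/2}L^T$ is $(m,\sqrt{m/d})$-spanned. By \eqref{eq:proj},
\[
\err_P(\hPi L)\le\err_P(L)+2\norm{A^{1/2}L^T(I-\hPi)}_F .
\]
By Theorem~\ref{thm:span}, the last term has mean at most $\alpha/40$. So it is at most $\alpha/2$ with probability at least $0.95$. The projection onto the range of $\hPi L$ has error at most $\err_P(\hPi L)$. Thus, on this event, some $\frac{3\alpha}2$-useful projection has its range in $\widehat V$.

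Next we run the algorithm of \cite{DTTZ14} inside $\widehat V$. Take $n_2$ new points, project them to $\widehat V$, and form their empirical second-moment matrix $\widehat A$. Its sensitivity in Frobenius norm is at most $2/n_2$. Add symmetric Gaussian noise $\Xi$ on $\widehat V$ as in Fact~\ref{fact:dp}(1), and output the projection onto the top $k$ eigenvectors.

A projection $\Pi$ has $\err_P(\Pi)=\tr A-\tr(\Pi A)$. So the error of the output exceeds that of the best projection inside $\widehat V$ by at most $2\sqrt k\,\norm{\widehat A-\hPi A\hPi}_F+2k\norm\Xi$. The mean of this quantity is
\[
O\Big(\sqrt{k/n_2}+\frac{k\sqrt{q\ln(1/\delta)}}{\eps n_2}\Big),
\]
which is at most $\alpha/40$ for some $n_2=\tO(k/\alpha^2+k\sqrt q/(\alpha\eps))$. By Markov's inequality and a union bound, the output is $2\alpha$-useful with probability at least $0.9$.

The two stages use disjoint points, so the whole algorithm is $(\eps,\delta)$-DP. Since $k\le m$, it uses $\tO(m^{3/2}/(\alpha^2\eps))$ points.
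\end{proof}

\begin{remark}[Singular-value gaps]
The gap condition of \cite{Tsf24} is one way of being spanned. Suppose that the eigenvalues of $A$ satisfy $a_k\ge0.01/k$ and $\sum_{i>k}a_i\le\gamma^2a_k$, and let $\Pi$ be the top-$k$ projection. View $Z\sim P^m$ as an $m\times d$ matrix, with $m=O(k\log2k)$.

By the matrix Chernoff bound \cite{Tro12} and Markov's inequality, with probability at least $1/2$ we have both $\Pi Z^TZ\Pi\succeq\frac m2\Pi A\Pi$ and $\norm{Z(I-\Pi)}_F^2\le4m\gamma^2/k$. Then $B=A^{1/2}(Z\Pi)^+$ satisfies $\norm B^2\le2/m$ and $\norm{BZ-A^{1/2}\Pi}_F^2\le8\gamma^2/k$. So $A^{1/2}\Pi$ is $(m,\gamma\sqrt{8/k})$-spanned. For constant $\alpha$ and $\eps$, the proof above with $q=\tO(k+\gamma^2d/k)$ uses $\tO(k^{3/2}+\gamma\sqrt{kd})$ points. The second term matches the lower bound of \cite{Tsf24}.
\end{remark}

\section{Lower Bounds}\label{sec:lb}

\subsection{Private Outputs Are Spanned}

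The first two lemmas use privacy alone. They do not require equivariance.

\begin{lemma}[A fresh sample contains a training set]\label{lem:ghost}
Let $\M$ be $(1,\delta)$-DP on $m$ records, and let $N\ge6m$. There is a joint distribution of $(W,S,Z)$ such that:
\begin{enumerate}
\item $S\sim P^m$ and $W\sim\M(S)$;
\item $Z\sim P^N$, and $Z$ is independent of $W$;
\item $S$ is a subsequence of $Z$ with probability at least $1-m\delta-e^{-N/13}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $S=(s_1,\dots,s_m)$ and $W$ be as in Item~1, and put $T_j=(W,s_1,\dots,s_{j-1})$. Let $\nu_j$ be the conditional law of $s_j$ given $T_j$, and let $\eta_j$ be the mass of the positive part of $\nu_j-eP$. Both are functions of $T_j$.

Let $s'\sim P$ be independent of everything else. If we feed $s'$ to $\M$ in place of $s_j$, then the law of $(T_j,s_j)$ becomes the law of $(T_j,s')$. So privacy gives, for every event $\mathcal E$,
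\[
\Pr[(T_j,s_j)\in\mathcal E]\le e\Pr[(T_j,s')\in\mathcal E]+\delta .
\]
Taking $\mathcal E$ to be the set that carries the positive part, we get $\E\eta_j\le\delta$.

The measure $\min(\nu_j,eP)$ has mass $1-\eta_j$, and $eP$ has mass $e$. So some convex combination $\tilde\nu_j$ of the two is a probability measure. It satisfies $\tilde\nu_j\le eP$, and it is within total variation distance $\eta_j$ of $\nu_j$.

Now draw $W$ from its marginal law, and independently draw a stream $z_1,z_2,\ldots\sim P$. For $j=1,\dots,m$, evaluate $\tilde\nu_j$ at $(W,\tilde s_1,\dots,\tilde s_{j-1})$ and continue reading the stream, accepting each $z$ with probability $\frac1e\frac{d\tilde\nu_j}{dP}(z)$. Let $\tilde s_j$ be the first accepted element. Its conditional law is $\tilde\nu_j$.

Given the past, each element is accepted with probability exactly $1/e$. By Hoeffding's inequality, $\widetilde S=(\tilde s_1,\dots,\tilde s_m)$ is a subsequence of $Z=(z_1,\dots,z_N)$ except with probability $\exp(-2(\frac1e-\frac16)^2N)\le e^{-N/13}$.

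Finally, given $W$, couple the sequences generated by $(\nu_j)$ and by $(\tilde\nu_j)$ one step at a time, keeping them equal for as long as possible. They first differ at step $j$ with probability at most $\E\eta_j\le\delta$. Drawing $S$ from this coupling, conditionally on $(W,\widetilde S)$, gives all three items.
\end{proof}

\begin{lemma}[Exchanging the two samples]\label{lem:swap}
Let $\M$ be a $(1,\delta)$-DP algorithm on $m$ records that outputs a matrix with $d$ columns, and let $N\ge6m$. Draw $S\sim P^m$ and $W\sim\M(S)$, and draw $Z\sim P^N$ independently of both. If
$\Pr[\norm{W(\Pi_{S\cup Z}-\Pi_S)}_F^2>\theta]\le\beta$, then
\[
\Pr\big[\norm{W\Pi_S(I-\Pi_Z)}_F^2>6\theta\big]\le2\big(\beta+m\delta+e^{-N/13}\big).
\]
\end{lemma}
\begin{proof}
Draw $W$. Given $W$, draw two independent copies $(S_1,Z_1)$ and $(S_2,Z_2)$ from the coupling of Lemma~\ref{lem:ghost}. The sample $Z_2$ is independent of $W$, and is conditionally independent of $S_1$ given $W$. Hence it is independent of $(W,S_1)$, and $(W,S_1,Z_2)$ has the law of the triple $(W,S,Z)$ in the statement. The same is true of $(W,S_2,Z_1)$.

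Let $\psi(T)=\norm{W\Pi_T}_F^2$, which is monotone in $T$. Except with probability $2(\beta+m\delta+e^{-N/13})$, we have
\[
S_1\subseteq Z_1,\qquad S_2\subseteq Z_2,\qquad \psi(S_1\cup Z_2)\le\psi(S_1)+\theta,\qquad\psi(S_2\cup Z_1)\le\psi(S_2)+\theta .
\]
On this event, the set $T=S_1\cup Z_2$ satisfies
\[
\psi(T)\le\psi(S_1)+\theta\le\psi(S_2\cup Z_1)+\theta\le\psi(S_2)+2\theta\le\psi(Z_2)+2\theta .
\]
That is, $\norm{W(\Pi_T-\Pi_{Z_2})}_F^2\le2\theta$. We also have $\norm{W(\Pi_T-\Pi_{S_1})}_F^2\le\theta$ and
\[
\Pi_{S_1}(I-\Pi_{Z_2})=(\Pi_T-\Pi_{Z_2})-(\Pi_T-\Pi_{S_1})(I-\Pi_{Z_2}).
\]
Hence $\norm{W\Pi_{S_1}(I-\Pi_{Z_2})}_F\le\sqrt{2\theta}+\sqrt\theta\le\sqrt{6\theta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:struct}]
We may assume that $d>48N$. Fix $S$ and $Z$. The space $\Span(S)^\perp$ has dimension $D\ge d/2$, and $Q=\Pi_{S\cup Z}-\Pi_S$ projects onto a subspace of it of dimension at most $N$.

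By equivariance, applying a uniformly random rotation of $\Span(S)^\perp$ to the rows of $W$ does not change the law of $W$. After this rotation, $\norm{WQ}_F^2=\sum_ic_i\norm{Qu_i}^2$. Here $c_i$ is the squared norm of the $i$-th row of $W(I-\Pi_S)$, so $\sum_ic_i\le1$. Given the unrotated matrix, each $u_i$ is a uniform unit vector in $\Span(S)^\perp$. Convexity and Fact~\ref{fact:sphere} give $\E\exp(D\norm{WQ}_F^2/4)\le2^{N/2}$. Therefore
\[
\Pr\big[\norm{WQ}_F^2>8N/d\big]\le2^{N/2}e^{-N}\le e^{-N/13}.
\]
Now apply Lemma~\ref{lem:swap} with $\theta=8N/d$.
\end{proof}

\subsection{Every Instance of Subspace Estimation}

Applying Theorem~\ref{thm:struct} to an orthonormal basis of the output subspace would lose a factor of $k$. To avoid this, we weight the output by the data.

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $m=n^*_{k,\alpha}(P)$ and $N=6m+100$. The span number is at most $d$, so we may assume that $d\ge2m+2$ and $d\ge800k/\alpha^2$. Symmetrize the algorithm from Definition~\ref{def:nstar}, and let $\Pi$ be its output on $S\sim P^m$. Then $\Pi$ is $\alpha$-useful with probability at least $0.9$. We show that, with positive probability, $L=\Pi_S\Pi$ is a witness for Definition~\ref{def:rho}. Note that $L$ has rank at most $k$ and that $\norm L\le1$.

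Fix $S$, a sample $Z$ of size $N$, and $x\in\Ball_d$. Put
\[
Q_1=\Pi_{S\cup\{x\}}-\Pi_S,\qquad Q_2=\Pi_{S\cup\{x\}\cup Z}-\Pi_{S\cup\{x\}} .
\]
Either $Q_1=0$, or $Q_1=uu^T$ for a unit vector $u\perp\Span(S)$. In the second case, invariance and Fact~\ref{fact:sphere} give $\E\norm{\Pi u}^2\le k/(d-m)$. Moreover, the law of $\Pi x$ is invariant under the rotations that fix $S$ and $x$. Therefore
\begin{equation}\label{eq:Q}
\E\norm{Q_1\Pi x}^2\le\frac{2k}d,\qquad\E\norm{Q_2\Pi x}^2\le\frac{N}{d-m-1}\le\frac{2N}d .
\end{equation}

\emph{The matrix $A^{1/2}L^T$ is spanned.} Let $W=A^{1/2}\Pi$, which is a post-processing of $\Pi$. Since $\Pi_{S\cup Z}-\Pi_S\preceq Q_1+Q_2$, averaging \eqref{eq:Q} over $x\sim P$ gives
\[
\E\norm{W(\Pi_{S\cup Z}-\Pi_S)}_F^2\le2(N+k)/d .
\]
So Lemma~\ref{lem:swap} applies with $\theta=100(N+k)/d$ and $\beta=0.02$. Its failure probability is at most $0.07$. We have $W\Pi_S=A^{1/2}L^T$. By Markov's inequality, this matrix is $(N,\sqrt{6\theta})$-spanned with probability at least $0.86$ over $(S,\Pi)$. It is then $(m',\sqrt{m'/d})$-spanned for $m'=600(N+k)$.

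\emph{The matrix $L$ is useful.} Since $(I-\Pi_S)x=Q_1x$, inequality \eqref{eq:proj} gives
\[
\err_P(L)\le\err_P(\Pi)+2\E_{x\sim P}\norm{Q_1\Pi x}.
\]
By \eqref{eq:Q}, the last term has mean at most $2\sqrt{2k/d}\le\alpha/10$. So $L$ is $2\alpha$-useful with probability at least $0.8$.

Both properties hold together with positive probability. Hence $\rho_{k,2\alpha}(P)\le m'=O(m+k)$.
\end{proof}

\subsection{Optimality of the Exponent}

As in \cite{DTTZ14,Tsf24}, the hard datasets consist of $K$ independently rotated clusters. We first give a short proof of the version of their bound that we need. We then show that algorithms designed for these datasets need only $\tO(K)$ points.

Let $r\in(0,0.1]$, and let $D$ be large enough that $s=\lfloor r\sqrt D/1000\rfloor\ge2$. Fix orthonormal vectors $\xi_0,\dots,\xi_s\in\R^D$, and put $p_i=\sqrt{1-r^2}\,\xi_0+r\xi_i$ for $1\le i\le s$. Let $U_1,\dots,U_K$ be independent uniform rotations of $\R^D$. The dataset $X(K,D,r)$ consists of the $Ks$ points $U_jp_i$, where $U_jp_i$ has label $j$.

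\begin{lemma}\label{lem:cluster}
Suppose that a $(1,1/D)$-DP algorithm always outputs a matrix $B$ with $0\preceq B\preceq I$ and $\tr B\le D/1000$. Then on $X=X(K,D,r)$ it satisfies $\E\big[\frac1{Ks}\sum_{x\in X}x^TBx\big]\le0.01$.
\end{lemma}
\begin{proof}
Fix $j$, and let $C$ be the quadratic form $\E[U_j^TBU_j]$ restricted to $V=\Span(p_1,\dots,p_s)$. It suffices to bound $\frac1s\sum_ip_i^TCp_i$. Let $u_i\in V$ be the unit vector that is orthogonal to all $p_l$ with $l\ne i$ and has $\ip{u_i,p_i}>0$. This inner product is the distance from $p_i$ to the span of the other $p_l$, so it is at least $r$.

Let $B'$ be the output when the point $U_jp_i$ is replaced by $0$. Given $B'$ and the remaining points, $U_ju_i$ is a uniform unit vector in a subspace of dimension at least $D/2$. Fact~\ref{fact:sphere} gives, for $l\ne i$,
\[
\E\,|(U_ju_i)^TB'(U_jp_l)|\le\sqrt{2/D},\qquad\E\,(U_ju_i)^TB'(U_ju_i)\le0.002 .
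\]
Both random variables lie in $[0,1]$. So by privacy, $|u_i^TCp_l|\le4/\sqrt D$ and $u_i^TCu_i\le0.006$.

Average $C$ over the isometries of $V$ that permute the $p_i$. This preserves the two bounds and the quantity that we want to estimate. The averaged form is $bI+(a-b)vv^T$ for some $a,b\ge0$, where $v$ is the unit vector along $\sum_ip_i$. Since $\ip{u_1,v}\ip{v,p_2}=\ip{u_1,p_1}/s\ge r/s$, the first bound gives $|a-b|\le4s/(r\sqrt D)\le0.004$. The second gives $\min(a,b)\le0.006$. Hence $\max(a,b)\le0.01$.
\end{proof}

\subsubsection{Proving Item 1 of Theorem~\ref{thm:opt}}

\begin{claim}\label{clm:easy}
Let $D\ge3$, and let $P$ be supported on finitely many points of a $D$-dimensional subspace, with distinct norms. Then $n^*_{k,0.01}(P)=O(D\log^2D)$ for every $k$.
\end{claim}
\begin{proof}
Choose a subspace $V$ of the span of the support that maximizes $P(V)-\dim(V)/(100D)$. Then $P(V)\ge0.99$, and every subspace $V'\subseteq V$ has $P(V\setminus V')\ge(\dim V-\dim V')/(100D)$. So the expected number of samples needed until those that fall in $V$ span $V$ is at most $100D(1+\ln D)$. A block of $O(D\log D)$ samples achieves this with probability at least $0.99$.

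Let $\Pi$ be optimal for $P$, and let $\Pi^*$ project onto the range of $\Pi_V\Pi$. For $x\in V$ we have $\norm{x-\Pi^*x}\le\norm{x-\Pi_V\Pi x}\le\norm{x-\Pi x}$. Hence $\Pi^*$ is $0.01$-useful.

Given a sample $Ux$ from $UP$, an algorithm that knows $P$ can identify $x$ by its norm. A block that spans $V$ as above therefore determines $U$ on $V$, and with it the matrix $U\Pi^*U^T$. Let each of $O(\log D)$ blocks vote for this matrix, or for $0$ if it cannot determine it. With probability at least $0.97$, two thirds of the votes are correct. Release the result by Fact~\ref{fact:dp}(3), with a small enough $\delta=D^{-O(1)}$.
\end{proof}

Take $D=1000K\le d$ and $X=X(K,D,0.1)$, so that $Ks=\Theta(K^{3/2})$. Fix a finite $0.01$-net of $\Ball_D$ whose points have distinct norms. Round each point of $X$ to this net, drop the labels, and let $P$ be the uniform distribution on the rounded dataset, viewed in $\R^d$. By Claim~\ref{clm:easy}, $n^*_{K,0.01}(P)\le m$ for some $m=O(K\log^2K)$. Also $\opt_K(P)\le0.11^2$, as witnessed by the span of the vectors $U_j\xi_0$.

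Suppose that $9n\le Ks$. By Fact~\ref{fact:dp}(2), running the given algorithm on $n$ samples from $P$ is $(1,1/D)$-DP as a function of $X$. We may assume that it always outputs a projection $\Pi$ of rank at most $K$. Let $B$ be the $D\times D$ block of $\Pi$ that corresponds to $\R^D$. Then $0\preceq B\preceq I$ and $\tr B\le D/1000$.

If $\Pi$ is $\frac12$-useful, then its error on the unit vectors of $X$ is at most $(\sqrt{0.5121}+0.01)^2<0.53$. So $\E[\frac1{Ks}\sum_{x\in X}x^TBx]\ge0.9\cdot0.47$, contradicting Lemma~\ref{lem:cluster}. Hence $n=\Omega(K^{3/2})$.\qed

\subsubsection{Proving Item 2 of Theorem~\ref{thm:opt}}

Take $r=1/(\sqrt K\ln^2K)$ and $X=X(K,d,r)$, so that $Ks=\Theta(K^{3/2}/\ln^2K)$. Let $P$ be uniform on the labeled records of $X$, and let $\mu_j=U_j\xi_0$. We show that each signed sum
\[
v_\sigma=\frac1{\sqrt K}\sum_j\sigma_j\mu_j,\qquad\sigma\in\{\pm1\}^K,
\]
can be learned privately from $\tO(K)$ samples. A universal subspace must then be close to most of the $\mu_j$.

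\emph{The algorithm $\M_\sigma$.} Let $g=\lceil8\ln K\rceil$. Call a dataset \emph{tidy} if every label occurs at least $2g+2$ times, and any two points with the same label are within distance $2r$. For tidy $T$, let $f(T)=K^{-1/2}\sum_j\sigma_jx_j$, where $x_j$ is the first point of $T$ with label $j$.

Suppose that two tidy datasets differ in at most $2g+1$ records. Then $x_j$ changes for at most $4g+2$ labels. It changes by at most $4r$, because the datasets share a point of each label. So the two values of $f$ are within distance $\Delta=4r(4g+2)/\sqrt K$.

The algorithm $\M_\sigma$ follows the propose-test-release approach \cite{DL09}. It computes the Hamming distance from its input to the set of tidy datasets, and adds $\mathrm{Lap}(2)$ noise. If the result exceeds $g/2$, it outputs $0$. Otherwise it takes a nearest tidy dataset $T$, and adds to $f(T)$ the noise of Fact~\ref{fact:dp}(1) with parameters $\Delta$, $\eps=1/2$ and $\delta=K^{-2}$. It outputs the point $w\in\Ball_d$ nearest to the result.

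Consider two neighboring inputs. If either has distance more than $g$, then both lead to the output $0$ except with probability $e^{-g/4}\le K^{-2}$. Otherwise their nearest tidy datasets differ in at most $2g+1$ records. Hence $\M_\sigma$ is $(1,K^{-2})$-DP. We symmetrize it, which does not change its behavior on tidy inputs. For $m=\Theta(K\log^2K)$ and large $K$, it meets the requirements of Theorem~\ref{thm:univ} with $\alpha=0.1$.

\emph{Accuracy.} Let $\sigma$ be uniform and independent of $X$. By a Chernoff bound, $S\sim P^m$ is tidy and passes the test with probability $1-o(1)$. The Gaussian noise has expected norm $O(\Delta\sqrt{d\ln K})=o(1)$. For tidy $S$ we have $\E_\sigma\norm{f(S)-v_\sigma}^2\le4r^2$. The $\mu_j$ are independent uniform unit vectors, so $\E(\norm{v_\sigma}^2-1)^2\le2/d$. Let $x_\sigma$ be the point of $\Ball_d$ nearest to $v_\sigma$. These estimates give
\[
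\E\norm{w-x_\sigma}=o(1),\qquad\E\norm{x_\sigma-v_\sigma}^2=o(1).
\]

\emph{Conclusion.} Apply \eqref{eq:univ} to $\M_\sigma$ and $x_\sigma$, for each $X$ and $\sigma$. It gives $\E\ip{w,(I-\hPi)x_\sigma}\le0.1$, and therefore $\E\norm{(I-\hPi)v_\sigma}^2\le0.1+o(1)$. The signs $\sigma$ are independent of $(X,\hPi)$, so the left side equals $\frac1K\sum_j\E\norm{(I-\hPi)\mu_j}^2$. Each point with label $j$ is within $2r=o(1)$ of $\mu_j$. Hence
\[
\E\Big[\frac1{Ks}\sum_{x\in X}x^T\hPi x\Big]\ge0.9-o(1).
\]
By Fact~\ref{fact:dp}(2) and Lemma~\ref{lem:cluster}, this is possible only if $9n>Ks$.\qed

\section{The Universal Subspace}\label{sec:univ}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
Let $N=6m+\lceil13\ln(100/\alpha^2)\rceil$. Run $\mathsf{PrivSpan}$ with block size $N$ and
\[
q=\big\lceil3200N/\alpha^2+40N\ln d+8\ln(1/\delta)\big\rceil .
\]
The rank and the number of points are as claimed. If $q\ge d$, then $\hPi=I$ and we are done. So assume that $q<d$.

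The failure probability in Theorem~\ref{thm:struct} is at most $0.08\alpha^2$. By Markov's inequality, $W\Pi_S$ is $(N,\sqrt{48N/d})$-spanned except with probability $0.16\alpha^2$. Since $\hPi$ is independent of $(W,S)$, Theorem~\ref{thm:span} gives
\[
\E\norm{W\Pi_S(I-\hPi)}_F^2\le0.16\alpha^2+\frac{22\cdot48N+7}q\le\frac{\alpha^2}2 .
\]

To prove \eqref{eq:univ}, fix $S$ and $\hPi$, and let $z=(I-\hPi)x$. Write $Wz=W\Pi_Sz+W(I-\Pi_S)z$. The reflection $2\Pi_S-I$ fixes $S$, so it preserves the law of $W$. It also flips the sign of the second term only. Hence the inner product of the two terms has mean zero. By equivariance and Fact~\ref{fact:sphere}, $\E\norm{W(I-\Pi_S)z}^2\le1/(d-m)\le\alpha^2/2$. Averaging over $S$ and $\hPi$, and adding the two bounds, we get $\E\norm{Wz}^2\le\alpha^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:learn}]
Compute $\hPi$ by Theorem~\ref{thm:univ}, and let $q=\tO(m/\alpha^2)$ be the bound on its rank. The set $\mathcal W=\{W:\norm W_F\le1,\ W=W\hPi\}$ has an $\alpha$-net of size at most $(3/\alpha)^{hq}$. Select from this net using new samples and Fact~\ref{fact:dp}(4). The resulting algorithm is $(\eps,\delta)$-DP and has the stated sample size. Its expected loss is within $2\alpha$ of the best loss in $\mathcal W$.

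Now symmetrize the competing algorithm. Its output $W$ has expected loss at most $b$ on $P$. By \eqref{eq:univ} and the definition of a geometric loss, $W\hPi\in\mathcal W$ has expected loss at most $b+\alpha$.
\end{proof}

\begin{thebibliography}{KMMST25}\small

\bibitem[AD20]{AD20} H. Asi and J. Duchi. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. \emph{NeurIPS}, 2020.

\bibitem[AKTVZ23]{AKTVZ23} D. Alabi, P. Kothari, P. Tankala, P. Venkat, and F. Zhang. Privately estimating a Gaussian: Efficient, robust, and optimal. \emph{STOC}, 2023.

\bibitem[AL22]{AL22} H. Ashtiani and C. Liaw. Private and polynomial time algorithms for learning Gaussians and beyond. \emph{COLT}, 2022.

\bibitem[AMR08]{AMR08} C. Auderset, C. Mazza, and E. Ruh. Grassmannian estimation. Preprint, 2008.

\bibitem[BHS23]{BHS23} G. Brown, S. Hopkins, and A. Smith. Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. \emph{COLT}, 2023.

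\bibitem[BNS16]{BNS16} M. Bun, K. Nissim, and U. Stemmer. Simultaneous private learning of multiple concepts. \emph{ITCS}, 2016.

\bibitem[BNSV15]{BNSV15} M. Bun, K. Nissim, U. Stemmer, and S. Vadhan. Differentially private release and learning of threshold functions. \emph{FOCS}, 2015.

\bibitem[BUV14]{BUV14} M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. \emph{STOC}, 2014.

\bibitem[CMS11]{CMS11} K. Chaudhuri, C. Monteleoni, and A. Sarwate. Differentially private empirical risk minimization. \emph{JMLR}, 2011.

\bibitem[CXZ24]{CXZ24} T. T. Cai, D. Xia, and M. Zha. Optimal differentially private PCA and estimation for spiked covariance matrices. arXiv:2401.03820, 2024.

\bibitem[DJYZZ24]{DJYZZ24} Y. Dagan, M. Jordan, X. Yang, L. Zakynthinou, and N. Zhivotovskiy. Dimension-free private mean estimation for anisotropic distributions. \emph{NeurIPS}, 2024.

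\bibitem[DKSS23]{DKSS23} T. Dick, A. Kulesza, Z. Sun, and A. T. Suresh. Subset-based instance optimality in private estimation. \emph{ICML}, 2023.

\bibitem[DL09]{DL09} C. Dwork and J. Lei. Differential privacy and robust statistics. \emph{STOC}, 2009.

\bibitem[DMNS06]{DMNS06} C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.

\bibitem[DR14]{DR14} C. Dwork and A. Roth. \emph{The Algorithmic Foundations of Differential Privacy}. Now Publishers, 2014.

\bibitem[DS26]{DS26} J. D\"ungler and A. Sanyal. Optimal rates for adaptive private $k$-PCA. arXiv:2611.12419, 2026.

\bibitem[DTTZ14]{DTTZ14} C. Dwork, K. Talwar, A. Thakurta, and L. Zhang. Analyze Gauss: Optimal bounds for privacy-preserving principal component analysis. \emph{STOC}, 2014.

\bibitem[FMT21]{FMT21} V. Feldman, A. McMillan, and K. Talwar. Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling. \emph{FOCS}, 2021.

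\bibitem[GLSUZ26]{GLSUZ26} R. Gaucher, E. Linder, A. Smith, J. Ullman, and L. Zakynthinou. Dimension-free private mean estimation is impossible without the covariance. arXiv:2611.06615, 2026.

\bibitem[HLY21]{HLY21} Z. Huang, Y. Liang, and K. Yi. Instance-optimal mean estimation under differential privacy. \emph{NeurIPS}, 2021.

\bibitem[HMT11]{HMT11} N. Halko, P.-G. Martinsson, and J. Tropp. Finding structure with randomness. \emph{SIAM Review}, 2011.

\bibitem[KLNRS11]{KLNRS11} S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? \emph{SIAM J. Comput.}, 2011.

\bibitem[KMMST25]{KMMST25} H. Kaplan, Y. Mansour, S. Moran, U. Stemmer, and N. Tur. On differentially private linear algebra. \emph{STOC}, 2025.

\bibitem[LKJO22]{LKJO22} X. Liu, W. Kong, P. Jain, and S. Oh. DP-PCA: Statistically optimal and differentially private PCA. \emph{NeurIPS}, 2022.

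\bibitem[MY26]{MY26} S. Moran and C. Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160, 2026.

\bibitem[NEN26]{NEN26} T. D. Nguyen, A. Ene, and H. L. Nguyen. Adaptive power iteration method for differentially private PCA. arXiv:2602.11454, 2026.

\bibitem[NRS07]{NRS07} K. Nissim, S. Raskhodnikova, and A. Smith. Smooth sensitivity and sampling in private data analysis. \emph{STOC}, 2007.

\bibitem[PTU24]{PTU24} N. Peter, E. Tsfadia, and J. Ullman. Smooth lower bounds for differentially private algorithms via padding-and-permuting fingerprinting codes. \emph{COLT}, 2024.

\bibitem[RBS21]{RBS21} M. Reimherr, K. Bharath, and C. Soto. Differential privacy over Riemannian manifolds. \emph{NeurIPS}, 2021.

\bibitem[RRST16]{RRST16} R. Rogers, A. Roth, A. Smith, and O. Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. \emph{FOCS}, 2016.

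\bibitem[SS21]{SS21} V. Singhal and T. Steinke. Privately learning subspaces. \emph{NeurIPS}, 2021.

\bibitem[SSTT21]{SSTT21} S. Song, T. Steinke, O. Thakkar, and A. Thakurta. Evading the curse of dimensionality in unconstrained private GLMs. \emph{AISTATS}, 2021.

\bibitem[Tro12]{Tro12} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.

\bibitem[Tsf24]{Tsf24} E. Tsfadia. On differentially private subspace estimation in a distribution-free setting. \emph{NeurIPS}, 2024. arXiv:2402.06465.

\bibitem[Tyl87]{Tyl87} D. Tyler. A distribution-free M-estimator of multivariate scatter. \emph{Ann. Statist.}, 1987.

\bibitem[VV16]{VV16} G. Valiant and P. Valiant. Instance optimal learning of discrete distributions. \emph{STOC}, 2016.

\bibitem[Wie12]{Wie12} A. Wiesel. Geodesic convexity and covariance estimation. \emph{IEEE Trans. Signal Process.}, 2012.

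\bibitem[WV05]{WV05} M. Warmuth and S. V. N. Vishwanathan. Leaving the span. \emph{COLT}, 2005.

\end{thebibliography}

\end{document}
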